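\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bw}{{\boldsymbol\omega}}
\newcommand{\bl}{{\boldsymbol\lambda}}

\title{\bf A short proof of the minimax lower bound\\ for subgroup identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the units whose treatment effect exceeds a threshold amounts to estimating an upper level set of the conditional average treatment effect (CATE). Bonvini, Kennedy and Keele (2023) proved a minimax lower bound for this problem when the propensity score and the outcome regression have low H\"older smoothness and a margin condition holds. We give a short proof of their theorem over its whole range of parameters. The proof uses a two-by-two table for treatment and outcome that depends on two signs: the sign of the effect and a hidden nuisance sign. A parity argument shows that, once the hidden sign is averaged out, the sign of the effect enters the likelihood only through terms containing both nuisance perturbations. This replaces the general Hellinger bound for mixtures of product measures used in the original proof, and it works whichever nuisance function is smoother. The only statistical result we import is a textbook inequality for testing two hypotheses.
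\end{abstract}

\section{Introduction}

A treatment that helps on average need not help everyone. Given an outcome $Y$, a binary treatment $A$ and covariates $X\in\R^d$ that account for confounding, this variation is described by the conditional average treatment effect (CATE), $\tau(x)=\E(Y\mid A=1,X=x)-\E(Y\mid A=0,X=x)$. The subgroup whose effect exceeds a chosen level $\theta$ is
\[
\Gamma=\{x\in\mathcal X:\tau(x)>\theta\},
\]
where $\mathcal X$ is the covariate support. At $\theta=0$, it is the set of units that an optimal rule treats.

\citet{bonvini2023} studied how well $\Gamma$ can be estimated when the CATE is $\gamma$-smooth, the two nuisance functions have average smoothness $s$, and a margin condition holds with exponent $\xi\le d/\gamma$. Their Theorem 1 states that, for small $s$, every estimator has worst-case risk at least of order
\[
n^{-(1+\xi)/T},\qquad T=1+\frac{d}{4s}+\frac{d}{2\gamma}.
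\]
They also give conditions under which thresholding the CATE estimator of \citet{kennedy2024} attains this rate.

Their proof places the pointwise construction of \citet{kennedy2024} on many pairs of cubes. It bounds the Hellinger distance between neighboring hypotheses with the theorem of \citet{robins2009} on mixtures of product measures. It then reaches Assouad's lemma by comparing two losses \citep{rigollet2009} and decoding the estimated set into a binary vector. The argument is written for a propensity score at least as smooth as the outcome regression, and the opposite case needs a second construction.

Recent work on lower bounds for the CATE has addressed other losses and designs. \citet{liu2026} treat $L_2$ and $L_\infty$ losses. They keep the construction of \citet{kennedy2024} and prove a $\chi^2$ version of the general mixture bound. \citet{hou2026} treat pointwise loss with covariate densities bounded away from zero; their proofs are supplied as Lean code, which we have not examined. We know of no other proof of the level set theorem.

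\subsection{Our contribution}

We prove the theorem of \citet{bonvini2023} without a general result on mixtures. The earlier construction compares a perturbed CATE and a flat propensity score against a flat CATE and a perturbed propensity score. We compare effects $\theta+\delta$ and $\theta-\delta$ under the same propensity score, using the table \eqref{eq:table} below. This has three consequences.
\begin{enumerate}
\item The divergence between the hypotheses can be bounded by expanding one product (Lemma~\ref{lem:cell}) and summing a geometric series.
\item Terms involving only one nuisance function cancel, so one construction covers both orderings of the smoothness levels.
\item A misclassified point has the same cost under both hypotheses. The risk is therefore an integral of testing errors, and we need no pairing of cubes, comparison of losses or decoding.
\end{enumerate}

To our knowledge, the use of this table and its parity argument is new for this problem. The other ideas are borrowed. The covariate support is that of \citet{bonvini2023}. It combines the flat-topped bumps of \citet{shen2020} and \citet{kennedy2024} with the margin construction of \citet{audibert2007}. The first three of these papers also arrange for a lone observation to carry little or no information. Conditioning on cell counts underlies the mixture bounds of \citet{birge1995} and \citet{robins2009}. Direct calculations over cells or clusters appear in distribution testing \citep{diakonikolas2016} and in variance estimation \citep{shen2020,aronow2026}. Testing one coordinate of a hypercube at a time is the method of \citet{assouad1983}.

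\section{Notation}

We observe $n$ independent copies of $(X,A,Y)$. Let $f$ be the Lebesgue density of $X$ and $\mathcal X=\{x:f(x)>0\}$. The nuisance functions are
\[
\pi(x)=\Pb(A=1\mid X=x),\qquad \mu_0(x)=\E(Y\mid A=0,X=x).
\]
An estimator is a set $\widehat\Gamma$ such that $\one(x\in\widehat\Gamma)$ is jointly measurable in $x$ and the data. With $\Delta$ denoting symmetric difference, its loss is
\[
d_H(\widehat\Gamma,\Gamma)=\int_{\widehat\Gamma\Delta\Gamma}|\tau(x)-\theta|f(x)\,dx .
\]
For $\zeta>0$, let $\lfloor\zeta\rfloor$ be the largest integer strictly below $\zeta$. Given a constant $L$, we call a function $\zeta$-smooth at $x_0$ if, near $x_0$, it is $\lfloor\zeta\rfloor$ times continuously differentiable and lies within $L\|x-x_0\|^\zeta$ of its Taylor polynomial of degree $\lfloor\zeta\rfloor$ at $x_0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the fixed model parameters.

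We use three standard facts about the Kullback--Leibler divergence. The first is the chain rule, which includes additivity over independent components. The second is that $\KL(p,p')\le\sum(p-p')^2/p'$ for positive mass functions, a consequence of $\log t\le t-1$. The third is the inequality of \citet{bretagnolle1979}: for any probability measures $P,P'$ and any event $E$,
\begin{equation}\label{eq:bh}
P(E^c)+P'(E)\ge\tfrac12\exp\{-\KL(P,P')\};
\end{equation}
see Lemma 2.6 of \citet{tsybakov2009}.

\section{Model \& setup}

Fix $d\ge1$, $\theta\in\R$, $\xi\ge0$, $\epsilon\in(0,1/2)$ and positive numbers $\alpha,\beta,\gamma,\gamma',\eta,L,c_0,t_0$. Put $s=(\alpha+\beta)/2$. We restate Assumption 1 and Definition 4 of \citet{bonvini2023}.

\begin{assumption}[Margin condition]\label{ass:margin}
For $0<t\le t_0$, we have $\Pb(0<|\tau(X)-\theta|<t)\le c_0t^\xi$.
\end{assumption}

\begin{definition}[Smoothness model]\label{def:model}
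The class $\mathcal P$ consists of the distributions that satisfy Assumption~\ref{ass:margin}, have $f$, $|\mu_0|$ and $|\tau|$ bounded by $M$, and meet the following conditions:
\begin{enumerate}
\item $\tau$ is $\gamma$-smooth at each $x\in\mathcal X$ with $|\tau(x)-\theta|\le\eta$;
\item $\tau$ is $\gamma'$-smooth at the other points of $\mathcal X$;
\item $\pi$ is $\alpha$-smooth and $\mu_0$ is $\beta$-smooth at each point of $\mathcal X$;\footnote{The original definition imposes this on $\pi-\widehat\pi$ and $\mu_0-\widehat\mu_0$ for pilot estimates $\widehat\pi,\widehat\mu_0$. We use the form adopted in the original proof of the lower bound. For pilots of the same smoothness, the two forms agree up to the value of $L$.}
\item $\epsilon\le\pi\le1-\epsilon$;
\item the matrices $Q$ and $\Omega$ below have eigenvalues in $[1/M,M]$.
\end{enumerate}
\end{definition}

The original model leaves the bounds that we call $M$ unspecified. Here $M$ is any sufficiently large constant, and how large depends only on the fixed parameters.

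Condition 5 is in the model for the sake of the upper bound. Given $x_0\in\mathcal X$ and a bandwidth $w\in(0,1]$, write $g^*(z)=g\{x_0+w(z-1/2)\}$ for any function $g$. The two matrices are
\[
Q=\int_{[0,1]^d}\rho\rho^\top\pi^*(1-\pi^*)f^*\,dz,\qquad
\Omega=\int_{[0,1]^d}\psi\psi^\top f^*\,dz .
\]
The vector $\rho$ is an orthonormal basis of the polynomials of degree at most $\lfloor\gamma\rfloor$ on $[0,1]^d$. The vector $\psi$ is a finite dictionary chosen by the analyst, which we allow to be adapted to the design. Remark~\ref{rem:design} explains why the argument does not hinge on this convention.

\section{Minimax lower bound}

The following is Theorem 1 of \citet{bonvini2023}.

\begin{theorem}\label{thm:main}
Let $\xi\gamma\le d$ and $s<\frac{d/4}{1+d/(2\gamma)}$. For all sufficiently large $n$,
\[
\inf_{\widehat\Gamma}\sup_{P\in\mathcal P}\E_P\{d_H(\widehat\Gamma,\Gamma_P)\}\gtrsim n^{-(1+\xi)/T},
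\qquad T=1+\frac d{4s}+\frac d{2\gamma}.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:proof}, reduces to a problem without covariates. Let $0<a,b\le1/4$. For signs $\omega,\lambda\in\{-1,1\}$, give a pair $(U,V)\in\{-1,1\}^2$ the mass function
\begin{equation}\label{eq:table}
q_{\omega,\lambda}(u,v)=\tfrac14\{1+\lambda(au-\omega bv)\}.
\end{equation}
We regard $U$ as the treatment and $V$ as the outcome. Summing over $v$ gives
\begin{equation}\label{eq:nuisance}
\Pb(U=u)=\frac{1+\lambda au}{2},\qquad \E(V\mid U=u)=-\frac{\omega\lambda b}{1+\lambda au},
\end{equation}
and hence
\begin{equation}\label{eq:effect}
\E(V\mid U=1)-\E(V\mid U=-1)=\omega\delta,\qquad \delta=\frac{2ab}{1-a^2}.
\end{equation}
Thus $\omega$ is the sign of the effect, while $\lambda$ changes only the nuisance parameters. The next lemma shows that $\omega$ is hard to learn when $\lambda$ is hidden.

\begin{lemma}\label{lem:cell}
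Let $\bar q_{\omega,N}=\frac12(q_{\omega,1}^{\otimes N}+q_{\omega,-1}^{\otimes N})$ be the law of $N$ draws that share one uniformly random $\lambda$. Then
\[
\KL(\bar q_{1,N},\bar q_{-1,N})\le4a^2b^2\,18^N\,\one(N\ge2).
\]
\end{lemma}

\begin{proof}
We have $\bar q_{\omega,N}=4^{-N}R_\omega$, where
\[
R_\omega=\frac12\sum_{\lambda=\pm1}\prod_{i=1}^N(1+\lambda au_i-\lambda\omega bv_i)\ge2^{-N}.
\]
The product expands into $3^N$ terms of the form $\pm\lambda^{j+k}\omega^ka^jb^k$ with $j+k\le N$. Averaging over $\lambda$ removes the terms with $j+k$ odd. Subtracting $R_{-1}$ from $R_1$ removes those with $k$ even and doubles the others. In each remaining term both $j$ and $k$ are odd, so $a^jb^k\le ab$ and $N\ge2$. Therefore $|R_1-R_{-1}|\le2ab\,3^N\one(N\ge2)$, and
\[
\KL(\bar q_{1,N},\bar q_{-1,N})\le4^{-N}\sum_{u,v\in\{-1,1\}^N}\frac{(R_1-R_{-1})^2}{R_{-1}}
\le4a^2b^2\,9^N2^N\,\one(N\ge2).\qedhere
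\]
\end{proof}

The lemma also explains the rate. We will hold $\omega$ fixed on blocks of side $h$ and redraw $\lambda$ on smaller cells of side $\ell$. Smoothness permits $a\asymp\ell^\alpha$, $b\asymp\ell^\beta$ and $\delta\asymp\ell^{2s}\asymp h^\gamma$. A block contains about $n^2h^d\ell^d$ pairs of observations that share a cell, and each pair contributes about $\delta^2$ to the divergence. Setting $n^2h^d\ell^d\delta^2\asymp1$ gives $\delta\asymp n^{-1/T}$. The margin condition allows such blocks to have total probability of order $\delta^\xi$, and an error on them costs $\delta$.

\section{Conclusions}

The lower bound for CATE level sets follows from the table \eqref{eq:table}, a count of the observations that share a cell, and a two-point testing inequality. We have not revisited the upper bounds of \citet{bonvini2023}. Like their proof, ours uses a covariate support with gaps. It also leaves aside their open question about the case $\xi\gamma>d$, in which a single perturbed block of this construction would already violate the margin condition.

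\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Step 1 defines a family of distributions, and Step 2 checks its smoothness and margin. Steps 3 and 4 bound the risk over this family. Step 5 checks condition 5, which the other steps do not use. Throughout, $n$ is large and cubes are half-open.

\subsection*{Step 1: Construction of the distributions}

Put $r=n^{-1/T}$. Let $h$ and $\ell$ be the largest integer powers of two not exceeding $r^{1/\gamma}$ and $r^{1/(2s)}$, respectively. The hypothesis on $s$ says that $d/(4s)>1+d/(2\gamma)$, which implies $2s<\gamma$ and $d/(2s)>T$. Since $n=r^{-T}$ and $2T=2+d/\gamma+d/(2s)$, we obtain
\begin{equation}\label{eq:scales}
\ell/h\to0,\qquad n\ell^d\to0,\qquad n^2h^d\ell^dr^2\le1 .
\end{equation}
In \eqref{eq:table}, take $a=c\ell^\alpha$ and $b=c\ell^\beta$, where the constant $c\in(0,1/4]$ is chosen in Step 2. Then $\delta\asymp r\asymp h^\gamma$ and $ab\le\delta\le3c^2r$.

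Partition $[0,1)^d$ into \emph{blocks} of side $h$. Select $m=\lceil h^{\xi\gamma-d}/2\rceil$ of them, $G_1,\dots,G_m$, and call these \emph{active}. At most half of the blocks are active, because $h^{-d}/2$ is an integer. Since $\xi\gamma\le d$, we have $h^{\xi\gamma-d}\ge1$, and so $mh^d\asymp\delta^\xi$.

The \emph{core} of a cube is the concentric cube with half its side. Partition the core of each active block into \emph{cells} of side $\ell$. Let $S$ be the union of the cores of all cells; its volume is $4^{-d}mh^d\asymp\delta^\xi$. Put $\kappa=\min(c_0,1/2)$. With probability $\kappa\delta^\xi$, draw $X$ uniformly from $S$. Otherwise draw it uniformly from the union of the inactive blocks. The resulting density satisfies $f\asymp1$ on $\mathcal X$.

Assign a sign $\omega_i$ to each active block and a sign $\lambda_C$ to each cell, and collect these in vectors $\bw$ and $\bl$. If $X$ lies in a cell $C\subset G_i$, draw $(U,V)$ from $q_{\omega_i,\lambda_C}$. If $X$ lies in an inactive block, draw $(U,V)$ uniformly from $\{-1,1\}^2$. Set
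\[
A=(1+U)/2,\qquad Y=V+\theta A,
\]
and let $P_{\bw,\bl}$ be the law of $(X,A,Y)$.

\subsection*{Step 2: Verification of smoothness and margin}

Fix an infinitely differentiable $B:\R^d\to[0,1]$ that has compact support in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. Let $B_C$ denote $B$ translated and rescaled to a cube $C$. By \eqref{eq:nuisance} and \eqref{eq:effect}, on $\mathcal X$ we have
\[
\pi=\frac12+\frac a2\sum_C\lambda_CB_C,\qquad
\mu_0=-b\sum_{i=1}^m\sum_{C\subset G_i}\frac{\omega_i\lambda_C}{1-\lambda_Ca}B_C,\qquad
\tau=\theta+\delta\sum_{i=1}^m\omega_iB_{G_i},
\]
where $C$ runs over cells. We use the same formulas off $\mathcal X$.

Consider any sum of bumps on disjoint cubes of side $\sigma$, with coefficients at most $\nu\sigma^\zeta$ in absolute value. Its derivatives of each order $j$ are $O(\nu\sigma^{\zeta-j})$. For $j=\lfloor\zeta\rfloor$, the increment of such a derivative over a distance $t$ is therefore at most a constant times
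\[
\nu\min(\sigma^{\zeta-j},\,\sigma^{\zeta-j-1}t)\le\nu t^{\zeta-j},
\]
and the constant depends only on $B$, $\zeta$ and $d$. By Taylor's theorem, the sum is $\zeta$-smooth on all of $\R^d$ with constant $L$ once $\nu$ is small enough. We apply this to $\pi$, $\mu_0$ and $\tau$, with $(\sigma,\zeta,\nu)$ equal to $(\ell,\alpha,c/2)$, $(\ell,\beta,4c/3)$ and $(h,\gamma,3\cdot2^\gamma c^2)$. A small fixed $c$ then gives conditions 1 and 3.

Condition 2 is vacuous because $|\tau-\theta|\le\delta\to0$. Condition 4 holds because $|\pi-1/2|\le a/2\to0$. The functions $f$, $\mu_0$ and $\tau$ are bounded uniformly in $n$. Finally, $|\tau-\theta|$ equals $\delta$ on $S$ and zero on the rest of $\mathcal X$. Hence, for every $t>0$,
\[
\Pb(0<|\tau(X)-\theta|<t)=\kappa\delta^\xi\,\one(t>\delta)\le c_0t^\xi .
\]

\subsection*{Step 3: Bound on the divergence}

Let $\bar P_\bw$ be the average of $P_{\bw,\bl}^{\otimes n}$ over independent uniform signs $\lambda_C$. Suppose $\bw$ and $\bw'$ agree except that $\omega_i=1$ and $\omega_i'=-1$.

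Observing $(A,Y)$ is equivalent to observing $(U,V)$, and the law of the covariates depends on neither $\bw$ nor $\bl$. Condition on all $n$ covariates, and let $N_C$ be the number that fall in the cell $C$. The groups of pairs $(U,V)$ in different cells are then independent of one another and of the pairs in inactive blocks. The group in a cell $C\subset G_k$ has law $\bar q_{\omega_k,N_C}$. Only the cells of $G_i$ distinguish $\bw$ from $\bw'$, so the chain rule gives
\[
\KL(\bar P_\bw,\bar P_{\bw'})=\sum_{C\subset G_i}\E\,\KL(\bar q_{1,N_C},\bar q_{-1,N_C}).
\]
There are at most $(h/\ell)^d$ such cells. Each has the same probability $p\lesssim\ell^d$, and $\Pb(N_C=j)\le(np)^j$. By \eqref{eq:scales}, we have $18np\le1/2$ for large $n$. Lemma~\ref{lem:cell} now yields
\[
\KL(\bar P_\bw,\bar P_{\bw'})\le\Big(\frac h\ell\Big)^d4a^2b^2\sum_{j\ge2}(18np)^j
\lesssim\Big(\frac h\ell\Big)^dr^2(n\ell^d)^2=n^2h^d\ell^dr^2\le1 .
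\]
Thus the divergence is at most a constant $K$ that does not depend on $n$, $i$ or $\bw$.

\subsection*{Step 4: Final bound}

The level set of $P_{\bw,\bl}$ does not depend on $\bl$; call it $\Gamma_\bw$. Fix an estimator $\widehat\Gamma$ and a point $x\in S\cap G_i$. This point belongs to $\Gamma_\bw$ exactly when $\omega_i=1$. Pair the vectors $\bw$ that differ only in coordinate $i$, and apply \eqref{eq:bh} to each pair with $E=\{x\in\widehat\Gamma\}$. By Step 3,
\[
2^{-m}\sum_\bw\bar P_\bw(x\in\widehat\Gamma\Delta\Gamma_\bw)\ge\tfrac14e^{-K}.
\]
The largest risk in the family is at least the average risk. Since $|\tau-\theta|=\delta$ on $S$, Fubini's theorem gives
\begin{align*}
\max_{\bw,\bl}\E_{P_{\bw,\bl}}\{d_H(\widehat\Gamma,\Gamma_\bw)\}
&\ge\delta\int_S2^{-m}\sum_\bw\bar P_\bw(x\in\widehat\Gamma\Delta\Gamma_\bw)\,f(x)\,dx\\
&\ge\tfrac14e^{-K}\kappa\,\delta^{1+\xi}\asymp n^{-(1+\xi)/T}.
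\end{align*}

\subsection*{Step 5: Verification of the eigenvalue condition}

For $\Omega$, take any dictionary, such as piecewise polynomials, and replace it by an orthonormal basis of its span in $L_2(f^*)$. This leaves its approximation properties in $L_2(f^*)$ unchanged and makes $\Omega$ the identity. One choice serves the whole family, because all its members share $f$.

For $Q$, the upper bound follows from $f\lesssim1$. For the lower bound, we first show that every dyadic cube $I\subseteq[0,1)^d$ that meets $\mathcal X$ has at least a fraction $4^{-d}$ of its volume in $\mathcal X$. Note that a dyadic subcube of a block or cell, if it meets the core, has at least a fraction $2^{-d}$ of its volume in that core. This settles the case where $I$ lies in a cell. If $I$ lies in an active block but not in a cell, then at least a fraction $2^{-d}$ of $I$ is a union of cells, which gives $4^{-d}$. In the remaining cases $I$ lies in an inactive block or is a union of blocks, and the claim follows.

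Now let $x_0\in\mathcal X$ and $w\in(0,1]$. The dyadic cube that contains $x_0$ and has side in $(w/4,w/2]$ lies in the window $x_0+w[-1/2,1/2]^d$. Hence $\pi^*(1-\pi^*)f^*\gtrsim1$ on a subset of $[0,1]^d$ of volume at least $16^{-d}$. A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere, there is therefore a $t>0$, depending only on $d$ and $\gamma$, such that $\{z\in[0,1]^d:|y^\top\rho(z)|\le t\}$ has volume at most $16^{-d}/2$ for every unit vector $y$. It follows that $y^\top Qy\gtrsim t^216^{-d}/2$.

Every $P_{\bw,\bl}$ thus belongs to $\mathcal P$, and Step 4 proves the theorem. \qed

\begin{remark}[The covariate density]\label{rem:design}
Condition 5 is not checked in the original proof, and its meaning depends on the dictionary. However, $\Omega$ depends on the distribution only through $f$, and so does $Q$ up to the factor $\pi(1-\pi)\asymp1$. The density used by \citet{bonvini2023} has the same arrangement of blocks and cells as ours, with sides of the same orders. It is of order one on its support and gives $S$ probability of order $r^\xi$. Steps 2--4 apply to it unchanged, except for the value of $c_0$. With that density, our family satisfies condition 5 under any convention for which theirs does.
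\end{remark}

\begin{remark}[Binary outcomes]
The original construction has $Y\in\{0,1\}$, which requires $|\theta|<1$. Our proof covers that submodel as well. Put $\nu=(1-|\theta|)/2$ and, given $(X,U,V)$, draw $Y$ as a Bernoulli variable with mean $(1+\theta U)/2+\nu V$. This multiplies $\tau-\theta$ by $\nu$ and replaces $\mu_0$ by $(1-\theta)/2+\nu\mu_0$. Replacing $\kappa$ by $\kappa\nu^\xi$ preserves the margin condition. The same randomization is applied under every hypothesis, so by the chain rule it cannot increase the divergence in Step 3. Step 4 then holds with $\nu\delta$ as the cost of an error.
\end{remark}

\end{document}
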